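# Minimax rates, up to logarithmic factors, for calibrating gene expression platforms that are linear only on a dynamic range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Kuczek and Zhu (2014) calibrate microarray and RNA-Seq against qRT-PCR with a system of linear measurement error models, whose parameters they estimate at rate $n^{-1/2}$ from $n$ genes. They caution that linearity may hold only on a range of expression levels. We determine the cost of this restriction. We assume normal errors with unknown variances, monotone responses that are linear on a known range, and true levels that fill the range and have a controlled second moment. Let $d$ be the half-width of the range in units of the combined standard error of the three platforms. For $d$ between a constant and a multiple of $\log n$, the minimax error for each of the seven structural parameters is
$$\exp\Big\{-\int_0^d\big(\log n-\pi^2s^2/4\big)_+^{1/2}\,ds\Big\}$$
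up to powers of $\log n$. For a fixed range this is $e^{-d\sqrt{\log n}}$, so no polynomial rate is possible. The rate $n^{-1/2+o(1)}$ is attainable exactly when $d\ge(2/\pi-o(1))\sqrt{\log n}$.

## 1. Introduction

Every platform for measuring gene expression has a limited dynamic range. Weak signals disappear into the background, and strong signals can saturate. A linear relation between the readings of different platforms can be expected only in between.

Sun, Kuczek and Zhu (2014), hereafter SKZ, model qRT-PCR, microarray and RNA-Seq readings as linear functions of a fixed, unobserved expression level, with independent normal errors. Building on Barnett (1969), they show that moment estimates of the intercepts, slopes and error variances are $\sqrt n$-consistent. Their theory assumes linearity at every level. In their application they allow for the dynamic range by discarding genes with extreme qRT-PCR readings.

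Whether a gene is in range, however, depends on its true level. Since qRT-PCR is itself noisy, any selection rule admits some genes that violate the model. It is natural to ask whether a better procedure can extend the root-$n$ theory to this setting.

Earlier work on normal measurement error does not settle the question. A regression function of finite smoothness can be estimated only at logarithmic rates [Fan and Truong (1993)]. For globally parametric functions and a known error law, Taupin (2001) gives upper bounds that depend on the regularity of the function. Rates of the form $e^{-c\sqrt{\log n}}$ occur in the deconvolution of analytic densities [Butucea and Tsybakov (2008)]. Kotekal and Gao (2024) use Fourier methods to estimate a normal mean and variance under arbitrary mean shifts, with no separation.

The closest work we know is Aragam and Tai (2023). They consider a univariate normal mixture of known variance whose mixing measure lies on two disjoint bounded intervals. Learning the two components to accuracy $\epsilon$ takes $(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}$ observations. They leave the constant in the exponent undetermined, and note that clustering suffices at separation of order $\sqrt{\log(1/\epsilon)}$. In our problem the variances are unknown, the two groups of genes are not separated, and the nuisance group has unbounded support.

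In this article we find the minimax rate up to logarithmic factors. This gives the exact constant in the exponent and the whole transition from a fixed range to the root-$n$ regime.

Section 2 defines the model and states the results. Section 3 relates them to the analysis in SKZ, and Section 4 discusses their scope. The proofs are in the supplementary material that follows.

## 2. Measurement error models with a dynamic range

### 2.1. The model

For the $n$ genes measured on all three platforms, let
$$X_j=\mu_j+\varepsilon_{1j},\qquad Y_j=f_2(\mu_j)+\varepsilon_{2j},\qquad Z_j=f_3(\mu_j)+\varepsilon_{3j}.$$
The $\mu_j$ are fixed and unknown, and the $\varepsilon_{ij}\sim N(0,\sigma_i^2)$ are independent. After centering the range at zero, we assume that
$$f_i(\mu)=\alpha_i+\beta_i\mu\qquad\text{for }|\mu|\le h,\quad i=2,3. \tag{2.1}$$
The half-width $h$ is known. It may depend on $n$, subject to $h_0\le h\le\log n$ for a fixed $h_0>0$. The structural parameter $\theta=(\alpha_2,\alpha_3,\beta_2,\beta_3,\sigma_1^2,\sigma_2^2,\sigma_3^2)$ lies in a compact box $\Theta\subset\mathbb R^2\times(0,\infty)^5$.

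Fix $\kappa\in(0,1/4]$. We require
$$\frac1n\sum_j\mu_j^2\le h^2,\qquad \frac1n\#\{j:\mu_j\in J\}\ge\frac{\kappa|J|}{h} \tag{2.2}$$
for every interval $J\subset[-h,h]$ of length $|J|\ge n^{-1/4}$. The second condition says that the levels fill the range. The first parallels the moment assumption of SKZ. It strengthens our lower bound and is not needed for the upper bound.

A *model* $M$ consists of $\theta$, $f_2,f_3$ and $\mu_1,\dots,\mu_n$ satisfying these conditions. Let $\mathcal U$ be the class of all models, and let $\mathcal M$ be the subclass in which $f_2$ and $f_3$ are nondecreasing. Put
$$\gamma_{\mathcal A}=\Big(\frac1{\sigma_1^2}+\frac{\beta_2^2}{\sigma_2^2}+\frac{\beta_3^2}{\sigma_3^2}\Big)^{-1},\qquad
d(\theta)=\begin{cases}h/\sqrt{\gamma_{\mathcal A}}&\text{for }\mathcal M,\\ h/\sigma_1&\text{for }\mathcal U.\end{cases}$$
Here $\gamma_{\mathcal A}$ is the limiting variance of the three-platform calibrated estimate in Proposition 2 of SKZ. Finally, define
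$$\Lambda_n(d)=\int_0^d\big(\log n-\pi^2s^2/4\big)_+^{1/2}\,ds .$$

### 2.2. Parameter estimation

Let $\Psi_n$ be the empirical characteristic function of the triples $(X_j,Y_j,Z_j)$, and let $\Psi_M=E_M\Psi_n$. Let $\|\cdot\|$ be the $L^2$ norm on the ball of radius $\log n$ in $\mathbb R^3$. Choose a model that minimizes $\|\Psi_n-\Psi_M\|$ over the class to within $1/n$, and let $\hat\theta$ be its structural parameter. The choice can be made measurably from a countable dense family.

**Proposition 1 (upper bound).** *Take either class $\mathcal M$ or $\mathcal U$. There are $C$ and $n_0$, depending only on $\Theta,h_0,\kappa$, such that for $n\ge n_0$, for $h_0\le h\le\log n$, and for every model $M$ in the class,*
$$E_M|\hat\theta-\theta|\le(\log n)^Ce^{-\Lambda_n(d(\theta))}.$$

The next result shows that this bound is sharp near every interior parameter value and for every coordinate.

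**Proposition 2 (lower bound).** *Take either $\mathcal M$ with $h_0\le h\le\log n$, or $\mathcal U$ with $h$ fixed. Fix an interior point $\theta^0$ of $\Theta$ and a coordinate $k\in\{1,\dots,7\}$. There is a constant $C$ with the following property. Let*
$$\delta=(\log n)^{-C}e^{-\Lambda_n(d(\theta^0))},$$
*and obtain $\theta^1$ by adding $\delta$ to coordinate $k$ of $\theta^0$. For all large $n$ and every estimator $\tilde\theta_k$, some model $M$ in the class with $\theta\in\{\theta^0,\theta^1\}$ satisfies*
$$P_M\big(|\tilde\theta_k-\theta_k|\ge\delta/2\big)\ge1/3 .$$
*For $\mathcal M$ and any fixed integer $q\ge1$, this remains true, with $C$ depending on $q$, if the $f_i$ must be infinitely differentiable and satisfy*
$$\sup_{\mu\in\mathbb R}\Big|\frac{d^l}{d\mu^l}\{f_i(\mu)-\alpha_i^0-\beta_i^0\mu\}\Big|\le(\log n)^{-q},\qquad 0\le l\le q. \tag{2.3}$$

Write $x=\pi d/(2\sqrt{\log n})$. Evaluating the integral gives the following rates for $\mathcal M$, up to powers of $\log n$.

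| Standardized half-width | Minimax error |
|---|---|
| $d$ fixed | $\exp(-d\sqrt{\log n})$ |
| $x\le1$ | $n^{-(\arcsin x+x\sqrt{1-x^2})/\pi}$ |
| $x\ge1$ | $n^{-1/2}$ |

The exponent in the second row increases strictly to $1/2$. Hence the rate is $n^{-1/2+o(1)}$ if and only if $\liminf d/\sqrt{\log n}\ge2/\pi$.

By (2.3), the loss does not require a kink or a large departure from linearity. For fixed $h$, the results also measure the value of monotonicity. Without it, only the qRT-PCR variance enters the exponent. With it, all three platforms contribute through $\gamma_{\mathcal A}$.

## 3. Application and results

SKZ retain the genes whose qRT-PCR readings lie in an interval of half-width 5. They then estimate the slopes by $S_{yz}/S_{xz}$ and $S_{yz}/S_{xy}$, where $S$ denotes a sample covariance. The classical selection formulas [Pearson (1903)] show that this rule is inconsistent even under exact linearity.

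To see this, draw the levels from $N(0,\Delta)$, and put $\lambda=\Delta/(\Delta+\sigma_1^2)$ and $V=\operatorname{Var}(X\mid |X|\le h)$. The variable $\mu-\lambda X$ is independent of $X$ and has variance $\lambda\sigma_1^2$. Among retained genes, therefore,
$$\operatorname{Var}(\mu)=\lambda^2V+\lambda\sigma_1^2,\qquad \operatorname{Cov}(X,\mu)=\lambda V.$$
Both slope estimates converge to the true slope times $\lambda+\sigma_1^2/V$, which exceeds 1. With $h=5$ and the values $\Delta=25$, $\sigma_1^2=0.8$ of the first simulation setting in SKZ, this factor is about $1.08$.

Suppose that the responses are monotone and that their interval is the true linear range. The estimates in their Table 2 give $d\approx8.3$ for the Brain sample and $d\approx8.8$ for the UHR sample. For $n\le1001$, the threshold $(2/\pi)\sqrt{\log n}$ is below $1.7$. This suggests that their data lie well inside the root-$n$ regime, where the selection bias is avoidable. The comparison is only indicative, since our results are asymptotic and the inputs are estimates.

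## 4. Discussion

When linearity holds only on a range of true levels, the rate in Proposition 1 of SKZ survives, up to $n^{o(1)}$, precisely when the standardized half-width asymptotically reaches $(2/\pi)\sqrt{\log n}$. This conclusion is for monotone responses under (2.2). For unrestricted responses, we have proved sharpness only for fixed $h$.

The lower bound uses levels with finite moments but unbounded support, and a fixed bound on all levels may permit faster rates. Like the structural estimates of SKZ, our analysis uses only genes measured on all three platforms. We have not optimized the powers of $\log n$ or studied how to compute $\hat\theta$.

## Supplementary material

Put $T=\sqrt{\log n}$ and take $n$ large. The positive constants $c,C$ may change from line to line. We write $A\lesssim B$ if $A\le T^CB$. Every value of $d$ below lies in $[c,CT^2]$, so $\Lambda=\Lambda_n(d)$ satisfies $cT\le\Lambda\le T^2/2$. Changing $d$ by $O(1/T)$ changes $\Lambda$ by $O(1)$.

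### S.1. An extremal problem for entire functions

For $t\ge0$ let $g_t(z)=\operatorname{Re}\sqrt{t^2-z^2}$, using the root with nonnegative real part. This function is continuous and nonnegative. It vanishes on $\{\xi\in\mathbb R:|\xi|\ge t\}$ and is harmonic elsewhere, so it is subharmonic. Also $|\operatorname{Im}z|\le g_t(z)\le|\operatorname{Im}z|+t$. Define
$$t(s)=(T^2-\pi^2s^2/4)_+^{1/2},\qquad u_d(z)=\int_0^dg_{t(s)}(z)\,ds .$$
A single $g_t$ describes the growth of the window of van der Maas (1954). Superposing such functions is a device from weighted potential theory [Buyarov and Rakhmanov (1999)].

The function $u_d$ is subharmonic, and it is harmonic off $\Gamma=\{\xi\in\mathbb R:|\xi|\ge t(d)\}$. It satisfies $u_d(0)=\Lambda$ and
$$d|\operatorname{Im}z|\le u_d(z)\le d|\operatorname{Im}z|+dT,\qquad |u_d(z)-u_d(z')|\le d|z^2-z'^2|^{1/2}. \tag{S.1}$$
Since $\int_0^\infty(T^2-\xi^2-\pi^2s^2/4)_+^{1/2}ds=(T^2-\xi^2)_+/2$, for real $\xi$ we have
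$$u_d(\xi)\le\min\{\Lambda,(T^2-\xi^2)_+/2\},\qquad u_d(\xi)=(T^2-\xi^2)_+/2\ \text{ on }\Gamma. \tag{S.2}$$

**Lemma 1.** *There is a function $K(s)=\int_{-T}^Te^{i\xi s}k(\xi)\,d\xi$ with $0\le K\le1$ on $\mathbb R$ and $K(s_*)=1$ for some $|s_*|<d$, such that*
$$|k(\xi)|\lesssim e^{-\Lambda+(T^2-\xi^2)/2},\qquad |K(s)|+|K'(s)|+|K''(s)|\lesssim e^{-\Lambda}\quad(|s|\ge d).$$

*Proof.* We use Hörmander (1990, Theorem 4.4.2) in one variable. If $\Phi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\Phi}<\infty$, then $\bar\partial w=g$ has a solution with
$$\int|w|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\Phi}.$$

Let $v(z)=\frac12u_{d-8/T}(2z)$, so that $v(0)=\Lambda/2+O(1)$. Let $\zeta$ be a smooth cutoff that equals 1 for $|z|\le T^{-3}$ and 0 for $|z|\ge2T^{-3}$, with gradient $O(T^3)$. By (S.1), $|v-v(0)|\le1$ on its support.

Apply the theorem with $g=\bar\partial\zeta$ and $\Phi=2v-2v(0)+2\log|z|$. The solution $w$ is holomorphic near 0, and integrability forces $w(0)=0$. Hence $B_0=\zeta-w$ is entire, $B_0(0)=1$, and
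$$\int|B_0|^2e^{-2(v-v(0))}(1+|z|^2)^{-3}\lesssim1 .$$
On the disc of radius $T^{-6}/(1+|z|)$ about $z$, the function $v$ varies by at most 1. The mean value inequality therefore gives $|B_0(z)|\lesssim(1+|z|)^4e^{v(z)-v(0)}$.

Set $B(z)=B_0(z)\{\sin(z/T)/(z/T)\}^8$. It has exponential type at most $d$. By (S.2), for real $\xi$,
$$|B(\xi)|\lesssim(1+|\xi|)^{-4}e^{-\Lambda/2+(T^2-4\xi^2)_+/4}.$$
By the Paley–Wiener theorem, $L(s)=\int e^{i\xi s}B(\xi)d\xi$ vanishes for $|s|\ge d$. Since $\int L=2\pi$, we have $\sup|L|\ge\pi/d$.

Let $L_1$ be the same integral restricted to $|\xi|\le T/2$. Then $L-L_1$ and its first two derivatives are uniformly $\lesssim e^{-\Lambda/2}$. In particular, $\sup|L_1|\ge1/d$, and the supremum is attained in $(-d,d)$.

Take $K=|L_1|^2/\sup|L_1|^2$. The bounds for $|s|\ge d$ follow at once. The bound on $k$ follows by convolution, because $\xi_1^2+\xi_2^2\ge(\xi_1-\xi_2)^2/2$. ∎

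The next lemma is the converse.

**Lemma 2.** *Let $H$ be entire, with $|H(s+iy)|\le(1+|s|)^6e^{(T^2+y^2)/2}$ for all real $s,y$. Suppose that $|H(s)|\le(1+|s|)^6$ for real $|s|\ge d$. Then $|H|\lesssim e^\Lambda$ on $[-d,d]$.*

*Proof.* Put $J(z)=H(z)/(z+2iT)^8$ and $\hat J(\xi)=\int J(s)e^{-i\xi s}ds$. Shifting the line of integration by $\min(|\xi|,T)$ gives
$$|\hat J(\xi)|\lesssim\begin{cases}e^{(T^2-\xi^2)/2},&|\xi|\le T,\\ e^{-T(|\xi|-T)},&|\xi|\ge T.\end{cases} \tag{S.3}$$
Let $J_0=J1_{[-d,d]}$. The second hypothesis gives $|\hat J-\hat J_0|\lesssim1$ on $\mathbb R$. By (S.2) and (S.3), $\log|\hat J_0|-u_d\le C\log T$ on $\Gamma$.

This difference is subharmonic off $\Gamma$. It is bounded above, by (S.1) and the inequality $|\hat J_0(z)|\le\|J_0\|_1e^{d|\operatorname{Im}z|}$. The maximum principle for subharmonic functions that are bounded above allows the exceptional boundary point $\infty$. The bound $C\log T$ therefore holds everywhere.

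Thus $|\hat J|\lesssim e^\Lambda$ on $\mathbb R$. Use this bound for $|\xi|\le T$ and (S.3) for $|\xi|>T$. Fourier inversion gives $|J|\lesssim e^\Lambda$ on $\mathbb R$, and the claim follows since $d\le CT^2$. ∎

We also need to pass from a finite net to a box. For a box $Q\subset\mathbb R^3$ with side lengths $\ell_i$, call $v\in\mathbb C^3$ *short* if $|v_i|\le T^{-5}\ell_i$ for each $i$. Put $Q^*=\{x+v:x\in Q,\ v\text{ short}\}$.

**Lemma 3.** *Suppose that all $\ell_i\le R$, and that every point of $Q$ differs by a short vector from a point of $\mathcal N\subset Q$. If $F$ is entire and $|F|\le Ae^{T^2}$ on the polydisc of radius $3R$ about the center of $Q$, then*
$$\sup_{Q^*}|F|\le3\sup_{\mathcal N}|F|+2A.$$

*Proof.* Let $P$ be the Taylor polynomial of total degree $N=\lceil T^2\rceil$ at the center. On the polydisc of radius $R$, Cauchy's estimate gives $|F-P|\le Ae^{T^2}\sum_{j>N}3^{-j}\le A/2$.

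Markov's inequality gives $\sup_Q|\partial_iP|\le(2N^2/\ell_i)\sup_Q|P|$. Iterating it in Taylor's formula, for $x\in Q$ and short $v$ we get
$$|P(x+v)-P(x)|\le(e^{6N^2T^{-5}}-1)\sup_Q|P|\le\tfrac12\sup_Q|P|.$$
Hence $\sup_{Q^*}|P|\le\frac32\sup_Q|P|\le3\sup_{\mathcal N}|P|$, and the claim follows. ∎

### S.2. Proof of Proposition 1

Let $V_n$ be the volume of the ball defining the norm. Independence gives $E\|\Psi_n-\Psi_M\|\le(V_n/n)^{1/2}$. By the bounded differences inequality, this norm exceeds $(1+T)(V_n/n)^{1/2}$ with probability at most $e^{-T^2/2}\le e^{-\Lambda}$. Since $\Theta$ is bounded, it suffices to prove the following for two models $M,M'$ in the class:
$$\|\Psi_M-\Psi_{M'}\|\lesssim n^{-1/2}\quad\Longrightarrow\quad|\theta-\theta'|\lesssim e^{-\Lambda_n(d(\theta))}.$$

**Notation.** Standardize both models by $\theta$: subtract $(0,\alpha_2,\alpha_3)$ and divide coordinate $i$ by $\sigma_i$. The error covariances become $I$ and $I+D$, with $D=\operatorname{diag}(D_1,D_2,D_3)$. Let $G,G'$ be the empirical measures of the mean vectors.

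In range, the means are $\mu b$ and $\mu b'+w$ respectively, where
$$b=(1/\sigma_1,\beta_2/\sigma_2,\beta_3/\sigma_3),\qquad b_1'=b_1,\qquad w_1=0.$$
Put $\delta=|D|+|b'-b|+|w|$. It is comparable to $|\theta-\theta'|$, and we may assume it is positive. Let $a=b$ for $\mathcal M$ and $a=(b_1,0,0)$ for $\mathcal U$. In both cases $d=h|a|$.

Fix a Schwartz function $\chi\ge0$ on $\mathbb R^3$ with $\chi(0)=1$ and spectrum in the unit ball. Then $\chi(x/T^3)\ge1/2$ for $|x|\le CT^2$. Our test functions have the form
$$F(x)=K(v\cdot x)\,\chi(x/T^3)\,P(x),\qquad K(s)=\int_{-T}^Te^{i\xi s}k(\xi)d\xi,$$
where $|v|=1$ and $P$ is a polynomial of degree at most 2 with bounded coefficients.

Define $F_D$ by multiplying the Fourier transform of $F$ by $e^{-\omega^\top D\omega/2}$. The factor $\chi(x/T^3)P(x)$ moves frequencies by at most $T^{-3}$. Fourier inversion and the Cauchy–Schwarz inequality therefore give
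$$\Big|\int F\,dG-\int F_D\,dG'\Big|\lesssim n^{-1/2}\int|k(\xi)|e^{\xi^2/2}d\xi . \tag{S.4}$$
If $k$ is a probability density on $[-T/2,T/2]$, the right side is at most $n^{-3/8}$.

For an interval $J\subset[-h,h]$ of length at least $c/T$, condition (2.2) gives, in either model,
$$n^{-1}\sum_{\mu_j\in J}(A+B\mu_j)^2\gtrsim A^2+B^2. \tag{S.5}$$
Indeed, on one of the two end quarters of $J$, the function $|A+B\mu|$ is at least half its maximum over $J$. That maximum is $\gtrsim|A|+|B|$.

**Step 1: $|D|\le CT^{-2}$.** Take $v\perp b$ and $P=1$. Let $k$ be the triangular density on $[-T/2,T/2]$, so that $K\ge0$ and $K(0)=1$. The genes in range give $\int F\,dG\ge\kappa$. If $v^\top Dv>0$, then
$$\sup|F_D|\le\frac CT\int e^{-\xi^2v^\top Dv/2}d\xi\le\frac{C}{T\sqrt{v^\top Dv}}.$$
Thus (S.4) implies $v^\top Dv\le CT^{-2}$. Applying this also with the models exchanged gives, for every $i\ne l$,
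$$\frac{D_i}{b_i^2}+\frac{D_l}{b_l^2}\le\frac C{T^2},\qquad \frac{D_i}{b_i'^2}+\frac{D_l}{b_l'^2}\ge-\frac C{T^2}.$$
Two of the three $D_i$ have the same sign, so both are $O(T^{-2})$. The two inequalities then bound the third.

**Step 2: $\delta\le e^{-cT}$.** Write $D=D^+-D^-$ for the positive and negative parts. Put $H=G*N(0,D^-)$ and $H'=G'*N(0,D^+)$. The bound (S.4) also holds for $\int F\,d(H-H')$, since the Fourier integrand is only multiplied by $e^{-\omega^\top D^-\omega/2}\le1$.

Take $v=(1,0,0)$ and $K(s)=\{\sin(s/8)/(s/8)\}^{2\lceil T\rceil}$. Its $k$ is a probability density supported in $[-T/2,T/2]$. We have $K\ge1/2$ for $|s|\le T^{-1/2}$, and $K\le e^{-cT}$ for $|s|\ge h_0b_1/2$. Put $W(x)=K(x_1)\chi(x/T^3)$.

For an affine function $r$ with bounded coefficients, define
$$N(r)=r(0)^2+(\nabla r\cdot b)^2+\nabla r^\top D^-\nabla r,\qquad N'(r)=r(w)^2+(\nabla r\cdot b')^2+\nabla r^\top D^+\nabla r .$$
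We claim that
$$N(r)\lesssim\int Wr^2\,dH\lesssim N(r)+e^{-cT},$$
and likewise for $N'$ and $H'$.

For the upper bound, the genes in range contribute $\lesssim N(r)$. The other genes have means with $|x_1|\ge h_0b_1$. By Step 1, the added normal noise moves them into $|x_1|<h_0b_1/2$ with probability at most $e^{-cT^2}$. As $\chi(x/T^3)r(x)^2\lesssim1$ everywhere, they contribute $\lesssim e^{-cT}$.

For the lower bound, write the added noise as $(D^-)^{1/2}\eta$ with $\eta$ standard normal. Keep only the genes with $|\mu|\le1/T$ and the event $|\eta|\le1$. There $W\ge1/4$. Spherical symmetry gives
$$E\big[r(\mu b+(D^-)^{1/2}\eta)^2;\ |\eta|\le1\big]\ge c\{r(\mu b)^2+\nabla r^\top D^-\nabla r\},$$
and (S.5) completes the claim. The argument for $H'$ is the same.

Combining the claim with (S.4), we obtain
$$N'(r)\lesssim N(r)+e^{-cT},\qquad N(r)\lesssim N'(r)+e^{-cT}. \tag{S.6}$$
One of $D^-$ and $D^+$ has two zero diagonal entries. Suppose that $D_i^-=D_l^-=0$; the other case is symmetric.

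For $r=x_i/b_i-x_l/b_l$ we have $N(r)=0$, so $D_i^+,D_l^+\lesssim e^{-cT}$. If the remaining entry of $D^+$ is nonzero, then $D^-=0$ and the same argument applies to every pair. Thus $|D^+|\lesssim e^{-cT}$.

Now take $r=x_j-w_j-b_j'x_1/b_1$ for $j=2,3$. Then $N'(r)\lesssim e^{-cT}$, so (S.6) gives
$$w_j^2+(b_j-b_j')^2+D_j^-+(b_j'/b_1)^2D_1^-\lesssim e^{-cT}.$$
This proves Step 2, with a smaller $c$.

**Step 3: the sharp bound.** Take $v=a/|a|$. The out-of-range means of $G$ satisfy $|v\cdot x|\ge d$. For $\mathcal U$ this is immediate. For $\mathcal M$ it holds because monotonicity gives $x\ge hb$ or $x\le-hb$ coordinatewise. By the same argument and Step 2, the out-of-range means of $G'$ satisfy $|v\cdot x|\ge d-1/T$.

Let $K$ be given by Lemma 1 with $d-1/T$ in place of $d$, and now put $W(x)=K(v\cdot x)\chi(x/T^3)$. The right side of (S.4) is then $\lesssim e^{-\Lambda}$. Bernstein's inequality gives $|K'|\le T$. Since $K(s_*)=1$ and $v\cdot b=|a|$, it follows that $W(\mu b'+w)\ge1/4$ on an interval $J\subset[-h,h]$ of length $c/T$.

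Let $P$ vanish on the line $\mathbb Rb$. Put $F=WP$ and $\mathcal L=\frac12\sum_iD_i\partial_i^2$. Since $F_D=e^{\mathcal L}F$ and $\sup|F|\lesssim1$, Bernstein's inequality gives
$$\sup|\mathcal LF|\lesssim|D|,\qquad\sup|F_D-F-\mathcal LF|\lesssim\delta^2.$$
By Lemma 1, $|F|+|\mathcal LF|\lesssim e^{-\Lambda}$ at all out-of-range means. Also $F=0$ at the in-range means of $G$. Writing $\int_{\rm in}$ for the contribution of the genes in range, (S.4) becomes
$$\Big|\int_{\rm in}(F+\mathcal LF)\,dG'\Big|\lesssim R,\qquad R:=e^{-\Lambda}+\delta^2. \tag{S.7}$$

First take $P=r^2$ with $r=x_i/b_i-x_l/b_l$. At the in-range means of $G'$ we have $|r|\lesssim\delta$, and therefore
$$\big|F+\mathcal LF-W(D_i/b_i^2+D_l/b_l^2)\big|\lesssim\delta^2.$$
Since $\int_{\rm in}W\,dG'\gtrsim1$, inequality (S.7) gives $|D_i/b_i^2+D_l/b_l^2|\lesssim R$ for all three pairs. Hence $|D|\lesssim R$.

Next, for $j=2,3$, take
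$$P(x)=\delta^{-1}(x_j-b_jx_1/b_1)\{w_j+(b_j'-b_j)x_1/b_1\}.$$
Its coefficients are bounded, and $P(\mu b'+w)=\delta^{-1}\{w_j+(b_j'-b_j)\mu\}^2$. As $|\mathcal LF|\lesssim R$, inequalities (S.5) and (S.7) give
$$\delta^{-1}\{w_j^2+(b_j'-b_j)^2\}\lesssim R.$$
Together with $\delta^{-1}|D|^2\le|D|\lesssim R$, this yields $\delta\lesssim e^{-\Lambda}+\delta^2$. Step 2 allows us to absorb the last term. ∎

### S.3. Proof of Proposition 2

We construct two distributions for the levels under which $\theta^0$ and $\theta^1$ cannot be distinguished. They are obtained by convex duality, in the spirit of Donoho and Liu (1991) and Polyanskiy and Wu (2019).

Standardize by $\theta^0$, and define $a,b$ as in Section S.2. Use the coordinates $x(\mu,y)=\mu a+(0,y)$ with $y\in\mathbb R^2$. Let $x_\parallel$ and $x_\perp$ be the components of $x$ along and orthogonal to $a$. Let $\phi$ be the standard normal density on $\mathbb R^3$.

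**Step 1: the responses.** Put $\epsilon=T^{-19q}$ for $\mathcal M$ and $\epsilon=h|b|$ for $\mathcal U$. In both cases $\epsilon$ is bounded. Let $\mathcal Y\subset[-\epsilon,\epsilon]^2$ be the square grid of mesh $\epsilon/\lceil T^5\rceil$ containing 0. It has $O(T^{10})$ points.

Put $h_1=h+1/T$ and $\tau=T^{-16}$. Place nodes $\nu_j$ at $\pm(h_1+\tau/2),\pm(h_1+3\tau/2),\dots$. On each half-line, assign offsets $y_j$ to the nodes by cycling through $\mathcal Y$. Let $y(\mu)$ be a sum of smooth bumps of width $\tau$, one centered at each node, with $y(\nu_j)=y_j$ and $|y^{(l)}|\le C_l\epsilon\tau^{-l}$. Put $x_j=x(\nu_j,y_j)$.

Under hypothesis 0 the parameter is $\theta^0$, and the standardized mean is
$$m_0(\mu)=\begin{cases}\mu b,&|\mu|\le h,\\ x(\mu,y(\mu)),&|\mu|>h.\end{cases}$$
In both classes, the in-range means and the points $x_j$ lie in the tube $\{x(\mu,y):y\in[-\epsilon,\epsilon]^2\}$.

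Under hypothesis 1 the parameter is $\theta^1$, with $\delta\le e^{-\Lambda}$ to be chosen. If coordinate $k$ is a variance, keep the same responses. If it is $\alpha_i$ or $\beta_i$, add $\delta\zeta(\mu)$ or $\delta\mu\zeta(\mu)$ to $f_i$, respectively. Here $\zeta$ is smooth, equals 1 on $[-h,h]$, vanishes for $|\mu|\ge h_1$, and has $|\zeta^{(l)}|\le C_lT^l$.

Both hypotheses satisfy (2.1). For $\mathcal M$, both satisfy (2.3) when $n$ is large, so their responses are increasing.

**Step 2: a distribution of levels.** Let $G$ now be a probability measure on the levels. It places mass $1-c_0$ uniformly on $[-h,h]$. It places total mass $c_0$ on the nodes, with weights $G_j\propto(1+|\nu_j|-h)^{-6}$. Choose the constant $c_0\le1/10$ so small that $\sum_jG_j\nu_j^2\le h^2/10$.

Let $p$ and $p_1$ be the densities of one standardized observation under hypotheses 0 and 1, when $\mu\sim G$. Within a bounded distance of any real $\mu$ there is $G$-mass $\gtrsim(1+|\mu|)^{-6}$ at levels whose means $m_0$ lie on $\mathbb Ra$. This mass comes from the nodes with $y_j=0$ and, for $\mathcal M$, from the uniform part. For $\mathcal U$ we use here that $h$ is fixed. Consequently,
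$$p(x)\gtrsim(1+|x_\parallel|)^{-6}e^{-|x_\perp|^2/2}. \tag{S.8}$$
Also $p_1(x)\le C_n(1+|x_\parallel|)^{-6}e^{-|x_\perp|^2/3}$ for some finite $C_n$. Hence $p_1\in L^2(1/p)$.

Put $r=1/(T\sqrt n)$. We claim that if $\delta=T^{-C}e^{-\Lambda}$ with $C$ large, there are numbers $|\rho_j|\le1/2$ such that
$$\Big\|p_1-p-\sum_j\rho_jG_j\phi(\cdot-x_j)\Big\|_{L^2(1/p)}<r. \tag{S.9}$$
In words, the change in $\theta$ can be imitated by changing the frequencies of the out-of-range genes.

**Step 3: proof of the claim.** The sums in (S.9) form a convex subset of $L^2(1/p)$, since each is bounded pointwise by $p/2$. Suppose that the claim fails. Projection onto the closure of this set gives a real function $\psi$ with $\int\psi^2p=r^{-2}$ such that $F=\psi*\phi$ satisfies
$$\int\psi\,(p_1-p)\ge S,\qquad S:=1+\tfrac12\sum_jG_j|F(x_j)|. \tag{S.10}$$
By (S.8) and the Cauchy–Schwarz inequality, $F$ is entire and
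$$|F(z)|\lesssim(1+|\operatorname{Re}z|)^3\exp\big\{(T^2+|\operatorname{Im}z|^2+|\operatorname{Re}z_\perp|^2)/2\big\}. \tag{S.11}$$

*The tube outside the range.* Partition $\{|\mu|\ge h_1\}$ into unit intervals $I$ with centers $\mu_I$. In the coordinates $(\mu,y)$, let $Q_I=I\times[-\epsilon,\epsilon]^2$ and $A_I=\sup_{Q_I^*}|F|$.

Every subinterval of $I$ of length $T^{-5}$ contains a full cycle of offsets. The points $(\nu_j,y_j)$ in $Q_I$ therefore form a net as required in Lemma 3. That lemma and (S.11) give
$$A_I\le3\max_{\nu_j\in I}|F(x_j)|+2(1+|\mu_I|)^3.$$
Each $I$ contains $O(T^{16})$ nodes, whose weights agree up to a constant factor. Also $\int(1+|\mu|)^3dG\lesssim1$. It follows that
$$\sum_IG(I)A_I\lesssim S,\qquad\text{and hence}\qquad A_I\lesssim S(1+|\mu_I|)^6. \tag{S.12}$$

*The tube inside the range.* Fix $y\in[-\epsilon,\epsilon]^2$. By (S.11) and (S.12), Lemma 2 applies to
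$$H(s)=F(x(s/|a|,y))/(T^CS),$$
with $h_1|a|=d+O(1/T)$ in place of $d$. Together with (S.12), it gives $|F|\lesssim Se^\Lambda$ on the tube over $|\mu|\le h+1$. By Lemma 3 with $\mathcal N=Q$, this bound extends to a complex $T^{-C}$-neighborhood of the tube over $[-h,h]$.

Put $A(\mu)=Se^\Lambda$ for $|\mu|\le h$, and $A(\mu)=A_I$ for $\mu\in I$. By Cauchy's estimates, for $G$-almost every $\mu$ the first and second derivatives of $F$ are $\lesssim A(\mu)$ within distance $T^{-C}$ of $m_0(\mu)$. By (S.12), $\int A(\mu)\,dG\lesssim Se^\Lambda$.

*The contradiction.* If coordinate $k$ is an intercept or a slope, each mean moves by $\lesssim\delta$. Hence
$$\Big|\int\psi\,(p_1-p)\Big|\lesssim\delta Se^\Lambda. \tag{S.13}$$
If it is the variance $\sigma_i^2$, then
$$\int\psi\,(p_1-p)=\int\Big\{EF\big(m_0(\mu)+\sqrt\delta\,\eta\, e_i/\sigma_i\big)-F(m_0(\mu))\Big\}\,dG(\mu),$$
where $\eta\sim N(0,1)$ and $e_i$ is the $i$th unit vector.

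On the symmetric event $|\eta|\le\delta^{-1/4}$, the displacement is smaller than any fixed power of $1/T$. The linear Taylor term has mean zero there, so this event contributes $\lesssim\delta A(\mu)$. By (S.11), its complement contributes
$$\lesssim(1+|\mu|)^3\exp(T^2/2-\delta^{-1/2}/4)\le\delta(1+|\mu|)^3,$$
because $\delta\le e^{-cT}$. So (S.13) holds in this case too.

The power of $T$ implicit in (S.13) does not depend on $\delta$. For $\delta=T^{-C}e^{-\Lambda}$ with $C$ large, (S.13) contradicts (S.10). This proves (S.9).

**Step 4: return to fixed levels.** Replace each weight $G_j$ by $(1+\rho_j)G_j$. The resulting positive measure has a mixture density, under hypothesis 0, between $p/2$ and $3p/2$. By (S.9) and the Cauchy–Schwarz inequality, its total mass is within $r$ of 1.

Normalize it to a probability measure $G^0$, with observation density $p_0$. Then
$$\int(p_1-p_0)^2/p_0\le Cr^2=o(1/n),$$
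so the total variation distance between $p_0^{\otimes n}$ and $p_1^{\otimes n}$ tends to zero.

Draw the levels independently from $G^0$ under hypothesis 0, and from $G$ under hypothesis 1. Under one of the two hypotheses, any estimator errs by at least $\delta/2$ with probability at least $1/2-o(1)$.

Both level distributions have density at least $0.4/h$ on $[-h,h]$, second moment at most $h^2/2$, and fourth moment $\lesssim1$. By the Dvoretzky–Kiefer–Wolfowitz and Chebyshev inequalities, (2.2) holds with probability tending to one. Therefore some fixed sequence of levels satisfying (2.2) has conditional error probability at least $1/3$. ∎

## References

Aragam, B. and Tai, W. M. (2023). Tight bounds on the hardness of learning simple nonparametric mixtures. *Conference on Learning Theory*. arXiv:2203.15150.

Barnett, V. D. (1969). Simultaneous pairwise linear structural relationships. *Biometrics* **25** 129–142.

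Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.* **52**.

Buyarov, V. S. and Rakhmanov, E. A. (1999). Families of equilibrium measures in an external field on the real axis. *Sb. Math.* **190** 791–802.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* **21** 1900–1925.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Pearson, K. (1903). On the influence of natural selection on the variability and correlation of organs. *Philos. Trans. Roy. Soc. A* **200** 1–66.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

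Sun, Z., Kuczek, T. and Zhu, Y. (2014). Statistical calibration of qRT-PCR, microarray and RNA-Seq gene expression data with measurement error models. *Ann. Appl. Stat.* **8** 1022–1044.

Taupin, M.-L. (2001). Semi-parametric estimation in the nonlinear structural errors-in-variables model. *Ann. Statist.* **29** 66–93.

van der Maas, G. J. (1954). A simplified calculation for Dolph–Tchebycheff arrays. *J. Appl. Phys.* **25** 121–124.
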